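# The deviance bias of multiple imputation from one plug-in lemma: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Waldman (2026) states that the log-likelihood averaged over infinitely many imputations exceeds the maximized complete-data log-likelihood, in expectation, by half the trace of the relative-increase-in-variance matrix, plus a design-imbalance term, plus $O(n^{-1})$. We give a short proof of this expansion and of its two-term decomposition. The setting is independent, identically distributed units from a smooth, correctly specified model with a compact parameter set and ignorable missingness. Imputation is at the maximum likelihood estimate or at posterior draws. The proof measures every log-likelihood from the true parameter and then applies one plug-in lemma. For the multivariate normal model imputed at the estimate, the same lemma shows that the design-imbalance term vanishes to leading order when data are missing completely at random. It also gives the bivariate value of the term under missingness at random. The original theorem asserts the vanishing for posterior draws and for general scale models as well. Both extensions are false, and we give counterexamples.

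*Keywords:* multiple imputation, Q-function, deviance bias, missing information, maximum likelihood

## 1 Introduction

An analyst with multiply imputed data can average the log-likelihood over the completed data sets and use the result in place of the log-likelihood that complete data would have supplied (Rubin, 1987). Whether this is safe for model comparison depends on the expected difference between the two. Theorem 5.1 of Waldman (2026) gives that difference as

$$\tfrac12\operatorname{tr}(\mathrm{RIV})+[(A)+(C)]+O(n^{-1}),$$

where RIV is the relative-increase-in-variance matrix. The theorem adds that the design-imbalance term $(A)+(C)$ vanishes when data are missing completely at random (MCAR) and is a nonzero $O(1)$ when they are missing at random (MAR).

Waldman's derivation has three separate parts. The first finds the variance of the gap between two maximum likelihood estimators. The second expands the conditional log-density of the missing data in two parameters at once. The third evaluates $(A)+(C)$, and for non-monotone patterns it relies on the Cox–Snell bias of the covariance estimator, checked by computer algebra. That paper also regroups the expansion as the plug-in bias of a conditional entropy, a form that still involves the bias of the estimator.

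The present proof replaces all three parts by one observation. Suppose a random function vanishes at the true parameter and has mean-zero gradient there. Then its expected value at the estimate can be read from the curvature of its *expectation under the model*. In a missing-data problem, the tower property supplies that expectation with almost no calculation.

Several ingredients are older. Cavanaugh and Shumway (1998) expanded the EM Q-function between the estimate and the truth. Shimodaira and Maeda (2018) obtained the half-trace penalty. They also observed that the earlier derivation neglects an $O(1)$ quantity, which is the plug-in case of $D$ below. The Taylor step in our lemma is the usual one for information criteria (Konishi & Kitagawa, 1996; Imori & Shimodaira, 2019, Lemma 2). Its last step differentiates an expectation, in the manner of Bartlett (1953). The lemma is thus a repackaging of classical second-order theory (Cox & Snell, 1968), and related Laplacian expressions for bias appear in Yano (2026). The prior-dependent bias of posterior-draw imputation in normal samples was studied by von Hippel (2012).

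The contributions are three, with the regularity conditions stated in Section 2.

1. **A short proof of the expansions.** All three expansions of the theorem are proved with their $O(n^{-1})$ remainders, for general regular models and for both kinds of imputation.
2. **The design-imbalance term without a bias calculation.** For the normal model imputed at the estimate, MCAR vanishing holds because an affine function with a stationary point is constant. The bivariate MAR formula comes from one $2\times2$ Hessian block.
3. **A correction.** The theorem's final sentence is false in its stated generality, so we do not prove it in that generality. MCAR vanishing fails for Rubin's standard normal imputation and for a gamma scale model. The MAR term can also be zero without MCAR.

Section 2 fixes notation, Section 3 contains the proofs, and Section 4 states the limits. No result rests on simulation or computer algebra.

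## 2 Background and notation

**Two likelihoods.** There are $n$ independent, identically distributed units. Each has a data vector with density $f(\cdot\mid\theta_0)$, where $\theta_0\in\mathbb R^q$, and a missingness pattern. The mechanism is MAR and does not involve $\theta$. Write $X$ for the observed values together with the patterns. The complete-data and observed-data log-likelihoods are $\ell_{\rm com}$ and $\ell_{\rm obs}$, with maximizers $\hat\theta_{\rm com}$ and $\hat\theta_{\rm obs}$. The expectation $\mathbb E_\theta$ varies the data parameter and holds the mechanism fixed, and $\mathbb E=\mathbb E_{\theta_0}$.

**The Q-function.** Following Dempster et al. (1977), put

$$Q(\theta\mid\phi)=\mathbb E_\phi[\ell_{\rm com}(\theta)\mid X].$$

Imputations are generated at a parameter $\tilde\phi$. Under *plug-in imputation* $\tilde\phi=\hat\theta_{\rm obs}$. Under *posterior imputation* $\tilde\phi$ is drawn from the posterior given $X$. With infinitely many imputations the averaged log-likelihood is

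$$\bar Q_\infty(\theta)=\mathbb E[Q(\theta\mid\tilde\phi)\mid X].$$

We use two standard facts. The tower property gives $\mathbb E_\phi Q(\theta\mid\phi)=\mathbb E_\phi\ell_{\rm com}(\theta)$. Fisher's identity says that the gradient of $Q(\,\cdot\mid\theta_0)$ at $\theta_0$ is the observed-data score.

**Information.** The full-sample Fisher informations at $\theta_0$ are $I_{\rm com}$ and $I_{\rm obs}$, with expectation taken over both data and patterns. Then

$$\mathrm{RIV}=I_{\rm obs}^{-1}(I_{\rm com}-I_{\rm obs}),\qquad \operatorname{tr}(I_{\rm obs}^{-1}I_{\rm com})=q+\operatorname{tr}(\mathrm{RIV}).$$

**Orders.** A random quantity is $O(a_n)$ if each of its $L^p$ norms, $p<\infty$, is $O(a_n)$. Such orders multiply, and they survive conditional expectation. A *smooth sum* is a sum over units of one fixed function of the unit and the parameters. That function is smooth in the parameters, and each derivative is bounded, uniformly in the parameters, by a variable with all moments.

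**Regularity conditions.** Waldman lists the regularity conditions by name. We use the following explicit form.

- **C1.** Parameters range over a compact convex set $\Theta$ with $\theta_0$ in its interior. The functions $\ell_{\rm com}$, $\ell_{\rm obs}$ and $Q$ are smooth sums, and expectations may be differentiated under the integral sign. The parameter is identified from $X$, and $I_{\rm obs}$ is positive definite.
- **C2.** Both maximizers equal $\theta_0+O(n^{-1/2})$.
- **C3.** The displacement $\varepsilon=\tilde\phi-\hat\theta_{\rm obs}$ is $O(n^{-1/2})$. Each of $\mathbb E[\varepsilon\mid X]$ and $\mathbb E[\varepsilon\varepsilon^\top\mid X]$ is a nonrandom $O(n^{-1})$ term plus $O(n^{-3/2})$. Also $\mathbb E[\varepsilon^{\otimes3}\mid X]=O(n^{-2})$.

Some confinement of the estimates is needed for the bias to be defined, since a variable may go entirely unobserved in a finite sample. C2 and C3 are the usual large-sample facts, and C3 is trivial for plug-in imputation. The Appendix derives both from C1 for any prior with a smooth positive density on $\Theta$.

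By C2, a maximizer lies on the boundary of $\Theta$ with probability smaller than every power of $n^{-1}$. By Hölder's inequality such events affect none of our orders, so we treat the score equations as exact.

## 3 Derivations

### Setup and main theorem

The total bias is the expectation of $T=T_{\rm imp}+T_{\rm est}$, where

$$T_{\rm imp}=\bar Q_\infty(\hat\theta_{\rm obs})-\ell_{\rm com}(\hat\theta_{\rm obs}),\qquad T_{\rm est}=\ell_{\rm com}(\hat\theta_{\rm obs})-\ell_{\rm com}(\hat\theta_{\rm com}).$$

Let $\alpha$ and $H$ be the gradient and Hessian of $\phi\mapsto Q(\theta_0\mid\phi)$ at $\theta_0$. Both are functions of $X$. With $u=\tilde\phi-\theta_0$, define

$$(A)=\mathbb E[\alpha^\top u],\qquad (C)=\tfrac12\mathbb E[u^\top Hu].$$

These are the terms of Waldman's Equation 12. That equation uses the conditional log-density of the missing data, which changes $Q(\theta_0\mid\phi)$ only by a quantity free of $\phi$.

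**Theorem 3.1 (Q-function deviance bias).** *Assume the setting of Section 2 and C1–C3.*

*(a) Under plug-in or posterior imputation, $(A)+(C)=O(1)$ and*

$$\begin{aligned}
\mathbb E[T_{\rm est}]&=-\tfrac12\operatorname{tr}(\mathrm{RIV})+O(n^{-1}),\\
\mathbb E[T_{\rm imp}]&=\operatorname{tr}(\mathrm{RIV})+[(A)+(C)]+O(n^{-1}),\\
\mathbb E[T]&=\tfrac12\operatorname{tr}(\mathrm{RIV})+[(A)+(C)]+O(n^{-1}).
\end{aligned}$$

*(b) For the multivariate normal model with unknown mean and covariance, under plug-in imputation and MCAR with arbitrary patterns, $(A)+(C)=O(n^{-1})$.*

*(c) For the bivariate normal model under plug-in imputation, with $Y_1$ always observed and $Y_2$ MAR,*

$$(A)+(C)=\frac{n_{\rm mis}}{n_{\rm obs}}\Big[1-\tfrac12\operatorname{tr}(M_{\rm mis}M_{\rm obs}^{-1})\Big]+O(n^{-1}).$$

*Here $n_{\rm mis}$ and $n_{\rm obs}$ are the expected numbers of units with $Y_2$ missing and observed. The matrices $M_{\rm mis}$ and $M_{\rm obs}$ are the second moments of $x=(1,Y_1)^\top$ in those two groups. The leading term is a constant, and it is nonzero for some MAR mechanisms.*

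### The plug-in lemma

The lemma applies to either likelihood. Write $\ell$, $\hat\theta$ and $I$ for the chosen log-likelihood, its maximizer and its information. Put $S=\nabla\ell(\theta_0)$ and $\delta=\hat\theta-\theta_0$. Derivatives without an argument are taken at $\theta_0$.

**Lemma 3.1 (Plug-in).** *Let $F(\theta)$ be a smooth sum of the data on which $\ell$ is based, with $F(\theta_0)=0$. Suppose that $g(\theta)=\mathbb E_\theta F(\theta)$ is stationary at $\theta_0$. Then*

$$\mathbb E F(\hat\theta)=\tfrac12\operatorname{tr}(I^{-1}\nabla^2g)+O(n^{-1}).$$

*Proof.* Differentiate $g$ under the integral. Every term containing $F(\theta_0)$ drops out, which leaves

$$\nabla g=\mathbb E\nabla F,\qquad \nabla^2g=\mathbb E\nabla^2F+\mathbb E[\nabla F\,S^\top+S\,\nabla F^\top].\tag{1}$$

Call a variable *linear* if it is a centered average over units, with all moments, plus $O(n^{-1})$. A linear variable is $O(n^{-1/2})$ and has mean $O(n^{-1})$. Moreover,

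$$\mathbb E[Z_1Z_2Z_3]=O(n^{-2})\quad\text{for linear }Z_1,Z_2,Z_3.\tag{2}$$

Indeed, in a product of three centered averages only the $n$ diagonal terms have nonzero mean, and any product involving a remainder is already $O(n^{-2})$.

Taylor expansion of $\nabla\ell(\hat\theta)=0$ gives

$$I\delta=S+(\nabla^2\ell+I)\delta+\tfrac12(\mathbb E\nabla^3\ell)[\delta,\delta]+O(n^{-1/2}).$$

The two middle terms are $O(1)$, so $\delta$ is linear. Multiply the display by any linear $Z$ and apply (2) to obtain

$$\mathbb E[Z\delta]=\mathbb E[Z\,I^{-1}S]+O(n^{-2}).\tag{3}$$

Using (3) twice gives $\mathbb E[\delta\delta^\top]=I^{-1}+O(n^{-2})$. Now expand $F$:

$$F(\hat\theta)=\nabla F^\top\delta+\tfrac12\delta^\top(\mathbb E\nabla^2F)\delta+\Big\{\tfrac12\delta^\top(\nabla^2F-\mathbb E\nabla^2F)\delta+\tfrac16(\mathbb E\nabla^3F)[\delta,\delta,\delta]\Big\}+O(n^{-1}).$$

The expression in braces has mean $O(n^{-1})$ by (2). Since $\mathbb E\nabla F=0$, the vector $\nabla F/n$ is linear, and (3) yields

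$$\mathbb EF(\hat\theta)=\mathbb E[\nabla F^\top I^{-1}S]+\tfrac12\operatorname{tr}(I^{-1}\mathbb E\nabla^2F)+O(n^{-1}).$$

By (1), this is the claim. ∎

Posterior imputation needs one further Taylor expansion. Readers interested only in plug-in imputation can skip it.

**Lemma 3.2 (The draw).** *For a smooth sum $G(\theta,\phi)$ of the observed data, with derivatives taken at $(\theta_0,\theta_0)$,*

$$\mathbb E\big[G(\hat\theta_{\rm obs},\tilde\phi)-G(\hat\theta_{\rm obs},\hat\theta_{\rm obs})\big]=(\mathbb E\nabla_\phi G)^\top\mathbb E\varepsilon+\tfrac12\operatorname{tr}\big(\mathbb E\nabla_\phi^2G\;\mathbb E[\varepsilon\varepsilon^\top]\big)+O(n^{-1}).$$

*Proof.* Expand to third order in $\varepsilon$, with remainder $O(n^{-1})$. Because $\delta$ is linear, the $j$th derivative at $(\hat\theta_{\rm obs},\hat\theta_{\rm obs})$ equals $\mathbb E\nabla^j_\phi G+nZ_j$, where $Z_j$ is a linear function of $X$ in the sense above. Conditioning on $X$ and using C3 and $\mathbb EZ_j=O(n^{-1})$, we get $n\,\mathbb E[Z_j\varepsilon^{\otimes j}]=O(n^{-1})$ for $j=1,2,3$. The remaining cubic term has mean $O(n)\,O(n^{-2})$. ∎

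### The two terms: proof of part (a)

Measure every log-likelihood from its value at the truth. Define

$$\begin{aligned}
W_{\rm com}&=\mathbb E[\ell_{\rm com}(\hat\theta_{\rm com})-\ell_{\rm com}(\theta_0)],&
W_{\rm obs}&=\mathbb E[\ell_{\rm com}(\hat\theta_{\rm obs})-\ell_{\rm com}(\theta_0)],\\
W_{\rm imp}&=\mathbb E[\bar Q_\infty(\hat\theta_{\rm obs})-\bar Q_\infty(\theta_0)],&
D&=\mathbb E[\bar Q_\infty(\theta_0)-\ell_{\rm com}(\theta_0)].
\end{aligned}$$

Then, exactly,

$$\mathbb E[T_{\rm est}]=W_{\rm obs}-W_{\rm com},\qquad \mathbb E[T_{\rm imp}]=W_{\rm imp}-W_{\rm obs}+D.\tag{4}$$

Each $W$ is one application of Lemma 3.1. Let $K(\theta)=\mathbb E_\theta[\ell_{\rm com}(\theta)-\ell_{\rm com}(\theta_0)]$. This Kullback–Leibler divergence is stationary at $\theta_0$, with Hessian $I_{\rm com}$.

**The estimation-mismatch term.** For $W_{\rm com}$, use the complete-data likelihood and $F(\theta)=\ell_{\rm com}(\theta)-\ell_{\rm com}(\theta_0)$. Then $g=K$, so

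$$W_{\rm com}=\tfrac12q+O(n^{-1}).$$

From here on, $\ell=\ell_{\rm obs}$. Conditioning on $X$ shows that $W_{\rm obs}=\mathbb EF(\hat\theta_{\rm obs})$ for $F(\theta)=Q(\theta\mid\theta_0)-Q(\theta_0\mid\theta_0)$. Here $\nabla F=S$ and $\mathbb E\nabla^2F=-I_{\rm com}$. Thus (1) gives $\nabla g=0$ and $\nabla^2g=2I_{\rm obs}-I_{\rm com}$, so

$$W_{\rm obs}=\tfrac12\{q-\operatorname{tr}(\mathrm{RIV})\}+O(n^{-1}).$$

**The imputation-bias term.** Let $G(\theta,\phi)=Q(\theta\mid\phi)-Q(\theta_0\mid\phi)$, so that $W_{\rm imp}=\mathbb EG(\hat\theta_{\rm obs},\tilde\phi)$. Since $G(\theta_0,\cdot)\equiv0$, Lemma 3.2 lets us replace $\tilde\phi$ by $\hat\theta_{\rm obs}$ at a cost of $O(n^{-1})$. Take $F(\theta)=G(\theta,\theta)$. By the tower property under $\theta$, we again have $g=K$. Hence

$$W_{\rm imp}=\tfrac12\{q+\operatorname{tr}(\mathrm{RIV})\}+O(n^{-1}).$$

**The remaining term.** By the tower property, $D=\mathbb E[Q(\theta_0\mid\tilde\phi)-Q(\theta_0\mid\theta_0)]$. Taylor's formula in $u=\delta+\varepsilon$ gives

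$$D=(A)+(C)+\tfrac16(\mathbb E\nabla^3_\phi Q)\cdot\mathbb E[u^{\otimes3}]+O(n^{-1}).$$

We have $\mathbb E[u^{\otimes3}]=O(n^{-2})$. The term in $\delta$ alone is covered by (2), and the other terms by C3 and $\mathbb E\delta=O(n^{-1})$. Therefore

$$D=(A)+(C)+O(n^{-1}).\tag{5}$$

This is $O(1)$, because $\alpha=\mathbb E\alpha+O(n^{1/2})$, $\mathbb E\alpha$ and $H$ are $O(n)$, $u=O(n^{-1/2})$, and $\mathbb Eu=O(n^{-1})$. Substitution in (4) proves part (a). ∎

### The design-imbalance term: proof of parts (b) and (c)

Equation (5) identifies $(A)+(C)$ as the bias of the averaged log-likelihood at the true parameter. The plug-in lemma evaluates this bias as well. Put

$$\psi=\ell_{\rm com}(\theta_0)-Q(\theta_0\mid\theta_0).$$

The map $\theta\mapsto\mathbb E_\theta S$ has the invertible Jacobian $I_{\rm obs}$ at $\theta_0$. So there is exactly one vector $c$, independent of $n$, for which

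$$\gamma(\theta)=\mathbb E_\theta[\psi-c^\top S]$$

is stationary at $\theta_0$.

**Proposition 3.1 (The design-imbalance term).** *Under C1–C3,*

$$(A)+(C)=\tfrac12\operatorname{tr}(I_{\rm obs}^{-1}\nabla^2\gamma)+\Delta+O(n^{-1}),$$

*where $\Delta=(\mathbb E\alpha)^\top\mathbb E\varepsilon+\tfrac12\operatorname{tr}(\mathbb EH\;\mathbb E[\varepsilon\varepsilon^\top])$. In particular, $\Delta=0$ under plug-in imputation.*

*Proof.* Apply Lemma 3.1 to

$$F(\theta)=Q(\theta_0\mid\theta)-Q(\theta_0\mid\theta_0)+c^\top\{\nabla\ell_{\rm obs}(\theta)-S\}.$$

The tower property and $\mathbb E_\theta\nabla\ell_{\rm obs}(\theta)=0$ give $g=\gamma$. At $\hat\theta_{\rm obs}$ the term in braces equals $-S$, which has mean zero. So $\mathbb EF(\hat\theta_{\rm obs})$ is the plug-in value of $D$. Lemma 3.2, with $G(\theta,\phi)=Q(\theta_0\mid\phi)$, adds $\Delta$. Now use (5). ∎

Since $\gamma$ is stationary, the trace may be computed in any smooth coordinates.

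**Proof of part (b).** For each pattern, a normal unit's contributions to $\psi$ and $S$ are polynomials of degree at most two in its data vector. Under MCAR the pattern is independent of that vector. Hence $\gamma$ is an affine function of the coordinates $(\mu,\ \Sigma+\mu\mu^\top)$. An affine function with a stationary point is constant, so $\nabla^2\gamma=0$. ∎

**Proof of part (c).** Use coordinates $(\nu,\beta,\tau)$, where $\nu$ indexes the law of $Y_1$ and $Y_2\mid Y_1\sim\mathcal N(x^\top\beta,\tau)$. Rescale so that $\tau_0=1$. Let $r$ indicate that $Y_2$ is observed, and put $e=Y_2-x^\top\beta_0$ and $\omega=n_{\rm mis}/n_{\rm obs}$. Then

$$\psi=-\tfrac12\sum_i(1-r_i)(e_i^2-1),\qquad S_\tau=\tfrac12\sum_ir_i(e_i^2-1),$$

and MAR gives

$$\mathbb E_\theta[\psi+\omega S_\tau]=\tfrac n2\,\mathbb E_\nu\Big[\{\omega r-(1-r)\}\,\{\tau-1+(x^\top(\beta-\beta_0))^2\}\Big].$$

The first factor has mean zero at $\nu_0$. This function is therefore stationary at $\theta_0$, so it is $\gamma$.

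The only nonzero diagonal block of its Hessian is the $\beta$ block, $n_{\rm mis}(M_{\rm obs}-M_{\rm mis})$. The matrix $I_{\rm obs}$ is block diagonal in $(\nu,\beta,\tau)$, with $\beta$ block $n_{\rm obs}M_{\rm obs}$. Proposition 3.1 now gives the stated formula.

For a nonzero case, let $Y_1$ be standard normal and $P(r=0\mid Y_1)=\Phi(Y_1)$. By symmetry, $\omega=1$ and $Y_1$ has second moment one in both groups. Its group means are $\pm\kappa$ with $0<\kappa<1$. The leading term is then $-2\kappa^2/(1-\kappa^2)$. ∎

The leading term in part (c) is zero whenever the two groups share the first two moments of $Y_1$, which does not require MCAR. So "nonzero under MAR" holds for suitable mechanisms, but not for all.

### Two checks on scope

Part (b) assumes plug-in imputation and the normal family. Neither assumption can simply be dropped.

**Proposition 3.2 (Failures of MCAR vanishing).**

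*(i) Let $m\ge4$ values of a $\mathcal N(\mu,\sigma^2)$ sample be observed and $k=n-m$ be missing, with the pattern fixed in advance and $k/m$ bounded. Use posterior imputation with the standard prior $d\mu\,d\sigma^2/\sigma^2$ on the whole parameter space. Then $\operatorname{tr}(\mathrm{RIV})=2k/m$, but*

$$\mathbb E[T_{\rm imp}]=0\ \text{ exactly},\qquad \mathbb E[T]=-\tfrac12\operatorname{tr}(\mathrm{RIV})+O(n^{-1}).$$

*(ii) For the scale family $f(y\mid\theta)=\theta^{-2}ye^{-y/\theta}$, $y>0$, under C1–C3, MCAR and plug-in imputation,*

$$(A)+(C)=-\tfrac14\operatorname{tr}(\mathrm{RIV})+O(n^{-1}).$$

*Proof.* (i) This calculation uses neither lemma. Write $\hat\theta_{\rm obs}=(\bar y,\hat\sigma^2)$. For a missing value $Y$, the ratio $(Y-\bar y)/\hat\sigma$ has sampling law $\sqrt{(m+1)/(m-1)}\;t_{m-1}$. For an imputed value, the same ratio has exactly this law under the posterior predictive distribution. Both second moments equal $(m+1)/(m-3)$. The term $T_{\rm imp}$ involves only differences of these squared ratios, so its mean is zero.

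The chi-square law of $\hat\sigma^2$ gives $\mathbb E\log(\hat\sigma^2/\sigma^2)=-2/m+O(m^{-2})$, and the same holds for $\hat\sigma^2_{\rm com}$ with $n$ in place of $m$. Therefore

$$\mathbb E[T_{\rm est}]=-\frac n2\,\mathbb E\log\frac{\hat\sigma^2}{\hat\sigma^2_{\rm com}}-\frac k2\Big(\frac{m+1}{m-3}-1\Big)=\frac km-\frac{2k}m+O(n^{-1}).$$

(ii) Take $\theta_0=1$, and let $n_{\rm mis}$ and $n_{\rm obs}$ be the expected counts. Then

$$\mathbb E_\theta\psi=n_{\rm mis}\{\log\theta-2(\theta-1)\},\qquad \mathbb E_\theta S=2n_{\rm obs}(\theta-1).$$

So $\gamma''(1)=-n_{\rm mis}$, while $I_{\rm obs}=2n_{\rm obs}$ and $\operatorname{tr}(\mathrm{RIV})=n_{\rm mis}/n_{\rm obs}$. Apply Proposition 3.1. ∎

Example (i) is MCAR, estimates a variance, and uses the normal imputation scheme of Rubin (1987). Waldman's theorem predicts $\mathbb E[T]=+\tfrac12\operatorname{tr}(\mathrm{RIV})+O(n^{-1})$ there, which has the wrong sign.

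The discrepancy arises because the original order count gives $\tilde\phi-\theta_0$ the mean and variance of the estimator's error. This omits the draw's own contribution, $\Delta$. Centering the draw exactly at $(\bar y,\hat\sigma^2)$ does not repair the claim. If the drawn mean then has conditional variance $\hat\sigma^2/m$, the same calculation gives $\mathbb E[T_{\rm imp}]=2k/(m-3)-k/(2m)$. That is three quarters of the trace to leading order.

Example (ii) shows that estimating a scale is not sufficient either. Waldman's limit G9 reports a related effect for the Poisson model, which has no scale parameter.

## 4 Discussion

The expansions in part (a) hold for regular models whether or not a scale is estimated. The half-trace arises because the averaged log-likelihood gains $\tfrac12\{q+\operatorname{tr}(\mathrm{RIV})\}$ in moving from the truth to the estimate, while the complete-data log-likelihood gains only $\tfrac12q$ in moving to its own maximizer. The family, the mechanism and the prior affect the rest of the bias through $D$. Three limits remain.

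**L1.** The half-trace is the whole leading bias only when $D$ vanishes. We proved this for plug-in imputation of multivariate normal data under MCAR. With posterior draws in that setting, the leading bias is $\tfrac12\operatorname{tr}(\mathrm{RIV})+\Delta$, and $\Delta$ depends on the prior. Waldman's main validation study used plug-in imputation, so it does not test that case.

**L2.** The model is correctly specified, the imputer and the analyst share it, and the number of imputations is infinite. The likelihood-ratio and model-selection results of Waldman (2026) are not examined here.

**L3.** The comparison of proofs refers to the derivation and the entropy reformulation printed in Waldman (2026). We have not seen the companion document that it cites.

## Appendix: C2 and C3 follow from C1

These facts are classical (Ibragimov & Has'minskii, 1981; Johnson, 1970) and are not specific to missing data. We include a proof in the $L^p$ form used above. Assume C1, and let the prior density $\pi$ be smooth and positive on $\Theta$.

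**Concentration.** For either likelihood, let $\Gamma=\sup_\Theta|\nabla\ell-\mathbb E\nabla\ell|$. For $p>q$, Sobolev's inequality bounds this supremum by the $L^p(\Theta)$ norms of the centered first and second derivatives. Moment bounds for independent sums then give $\Gamma=O(n^{1/2})$.

Put $\rho=1+\Gamma/\sqrt n$ and $v=\sqrt n(\theta-\theta_0)$. Identification, compactness and positive information give constants $a,a'>0$ such that, on $\Theta$,

$$-\rho|v|-a'|v|^2\le\ell(\theta)-\ell(\theta_0)\le\rho|v|-a|v|^2.$$

A maximizer therefore has $|v|\le\rho/a$, which proves C2.

Integrating the lower bound over $|v|\le1$ shows that the posterior density of $v$ is at most $\exp(b\rho+\rho|v|-a|v|^2)$ for a constant $b$. This is at most $\exp(-a|v|^2/2)$ once $|v|$ exceeds a fixed multiple of $\rho$. Thus $\mathbb E[|v|^p\mid X]$ is bounded by a constant times $\rho^p$, and $\varepsilon=O(n^{-1/2})$.

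**Posterior moments.** Take $\ell=\ell_{\rm obs}$. Taylor expansion about $\hat\theta_{\rm obs}$ gives $\nabla(\ell+\log\pi)(\tilde\phi)=-I\varepsilon+\xi$, where

$$\xi=\{\nabla^2\ell(\hat\theta_{\rm obs})+I\}\varepsilon+\tfrac12(\mathbb E\nabla^3\ell)[\varepsilon,\varepsilon]+\nabla\log\pi(\theta_0)+O(n^{-1/2})=O(1).$$

For a polynomial $w(\varepsilon)$, integrate by parts against the posterior, using a smooth cutoff that equals one near $\theta_0$ and zero near the boundary. By concentration, removing the cutoff costs less than every power of $n^{-1}$. Up to that error,

$$I\,\mathbb E[w\varepsilon\mid X]=\mathbb E[\nabla w+w\xi\mid X].$$

The choices $w=1$, $w=\varepsilon_j$ and $w=\varepsilon_j\varepsilon_k$ give, in turn,

$$\mathbb E[\varepsilon\mid X]=O(n^{-1}),\qquad \mathbb E[\varepsilon\varepsilon^\top\mid X]=I^{-1}+O(n^{-3/2}),\qquad \mathbb E[\varepsilon^{\otimes3}\mid X]=O(n^{-2}).$$

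By the first two relations, $\mathbb E[\xi\mid X]$ is a bounded nonrandom vector plus $O(n^{-1/2})$. Taking $w=1$ once more completes C3. ∎
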